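# When does a margin on Pareto fronts help? Sharp thresholds for vector contextual bandits under distribution shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shukla and Kumar (2025) study contextual bandits with $K$ arms, $M$ objectives and covariate shift under a new margin condition, whose exponent $\alpha$ measures how much the Pareto front varies with the context. We determine the minimax regret under this condition, for the componentwise order, up to one logarithmic factor. The condition does not improve the regret exponent until $\alpha$ exceeds a threshold $\kappa$. Beyond that point it acts like a classical margin of exponent $\alpha-\kappa$. For two objectives, $\kappa=\max\{\lfloor K/2\rfloor,\lfloor 2(K-4)/3\rfloor\}$. For large $K$, three objectives give $\kappa=K-3-\lceil(1+\sqrt{24K+1})/6\rceil$, and with four or more the condition never helps until it makes every arm Pareto optimal. The number of arms thus enters the exponent of the regret. The proofs use an isoperimetric inequality for Pareto fronts and a matching lattice construction.

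## 1 Introduction

### 1.1 Background and Motivation

A dose-finding trial judges each dose by several outcomes, and its patient population may change while it runs. Shukla and Kumar (2025), henceforth SK, model this as a nonparametric contextual bandit with vector rewards and covariate shift.

With scalar rewards, fast rates come from a margin condition saying that different *arms* are rarely close at one context. SK instead assume that the Pareto fronts of different *contexts* are rarely close. They state upper bounds in terms of its exponent $\alpha$ and give no lower bound. We ask what this assumption is worth.

**Example 1.** Consider three doses judged on efficacy and safety. Two are almost identical. The third almost matches their efficacy but is much less safe. A tiny perturbation can make any one of them dominated, so no choice is risk-free. However, in the distance used by SK, such fronts are essentially described by one number, the common efficacy. A margin exponent $\alpha>1$ therefore forces these contexts to be rare, while $\alpha\le1$ does not.

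In general, we must count the parameters that an ambiguous front can display. This is an extremal problem in discrete geometry.

### 1.2 Contributions

1. **Non-parametric contextual bandits:** Under the classical margin condition, every positive exponent improves the rate, and the regret exponent does not depend on $K$ (Perchet and Rigollet, 2013). Under the condition of SK both statements fail. Theorem 1 gives matching exponents on both sides of an explicit threshold.

2. **Learning with vectorial rewards:** Guan and Xu (2026) obtain low Pareto regret by certifying one optimal arm and committing to it. Our policy also gains where no arm can be certified. It chooses an arm whose suboptimality would force the front into a low-dimensional family. Our lower bound shows that this is optimal.

3. **Distribution shift:** The rates are sharp in both the source and target durations, for the dissimilarity of Pathak et al. (2022), with one shift or several. They also show that the rate stated in Theorem 2 of SK is unattainable (Remark 2).

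Appendix B discusses other related work and credits the techniques we borrow.

## 2 Formulation

**Notation.** Superscripts on vectors index coordinates, $\|\cdot\|$ is the sup norm, and $B(x,h)$ is a closed ball. Both $u\ge u'$ and $u>u'$ are required in every coordinate. A scalar added to a vector is added to every coordinate. The constant $C$ may change from line to line and depend on the fixed parameters, including $K$ and $M$. It never depends on the durations or the instance.

**Problem setup and cone order.** Let $K,M\ge2$ and let $\mathcal X\subseteq[0,1]^d$ be compact. The preference cone is $\mathbb R^M_+$. Arm $k$ has mean $\mu_k:\mathcal X\to[1,\mathrm e]^M$ and log-mean $v_k=\log\mu_k\in[0,1]^M$. The front $\mathcal P(x)$ is the set of maximal elements of $\{v_k(x):k\in[K]\}$. The arms attaining them are the Pareto arms.

**Covariate shift model.** Contexts are independent. The first $t_p$ have law $P$, and the remaining $\tau=T-t_p\ge1$ have law $Q$. The dissimilarity is
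$$\rho_h(P,Q)=\int P(B(x,h))^{-1}\,dQ(x).$$

**Reward model and noise.** The learner sees $X_t$, plays $k_t$, and observes $\mu_{k_t}(X_t)$ plus noise. Given the past, $X_t$ and $k_t$, each noise coordinate is centered and 1-sub-Gaussian.

### 2.1 Preference-based gaps, distance, and regret

In logarithmic coordinates, the scale-independent gap and the distance of SK are
$$\Delta(u,F)=\max_{w\in F}\min_m\,(w^m-u^m)_+,\qquad d_p(F,F')=\max\Big\{\max_{u\in F}\Delta(u,F'),\ \max_{u\in F'}\Delta(u,F)\Big\}.$$
Thus $d_p(F,F')>\epsilon$ exactly when a point of one set exceeds a point of the other by more than $\epsilon$ in every coordinate. This is not a metric, and we never use a triangle inequality for it. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=t_p+1}^T\Delta\big(v_{k_t}(X_t),\mathcal P(X_t)\big).\tag{1}$$

The $d_p$-distance from a nonempty set of arms to the true front is the largest gap in that set. So (1) is the regret of SK for policies that act deterministically after $t_p$, as ours does. Our lower bound also holds when any estimated Pareto set is charged. One variant in SK first removes, from the support of a randomized policy, the arms dominated under the *true* means. That variant gives uniform play zero regret, and we do not use it.

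### 2.2 Regularity assumptions and problem class

**Assumption 1 (Hölder continuity).** For some $\beta\in(0,1]$, $\|\mu_k(x)-\mu_k(x')\|\le C_\beta\|x-x'\|^\beta$ for all $k,x,x'$.

**Assumption 2 (Margin condition of SK).** For all $x'\in\mathcal X$ and $\epsilon>0$,
$$Q\{x:d_p(\mathcal P(x),\mathcal P(x'))\le\epsilon\}\le C_\alpha\epsilon^\alpha .$$

**Assumption 3 (Dissimilarity).** For some $\gamma\ge d$, $\rho_h(P,Q)\le C_\gamma h^{-\gamma}$ for all $0<h\le1$.

SK print the opposite sign for $\gamma$, which is impossible because $\rho_h\ge1$. Their proof uses the sign above.

Let $\Gamma$ be the class of instances $(\mathcal X,P,Q,\mu,\text{noise})$ satisfying these assumptions with given parameters.

**Proposition 1 (Range of the margin exponent).** If $\Gamma$ is nonempty, then $\alpha\beta\le d$. If $\alpha>K-1$, then every policy has zero regret on every instance of $\Gamma$.

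## 3 Proposed Policy

The policy takes a bandwidth $h\in(0,1]$. Partition $[0,1]^d$ into at most $(2/h)^d$ bins of diameter at most $h$, and let $\mathcal B^+$ be the closed $h$-neighborhood of a bin $\mathcal B$. Put
$$H=\lfloor\beta\log_2(1/h)\rfloor,\qquad \Lambda=2\log\big(4KM(H+1)h^{-\beta(1+\alpha)}\big),$$
$$n_i=\lceil\Lambda4^i\rceil,\qquad \delta_i=(1+2C_\beta)2^{-i}.$$

**Algorithm 1.** Up to time $t_p$, play uniformly at random. Afterwards, each bin $\mathcal B$ runs the following procedure on the rounds whose contexts it contains, starting from $A=[K]$.

1. For phases $i=0,\dots,H$:
   - For each $k\in A$, take its first $n_i$ source observations in $\mathcal B^+$. If there are fewer, play $k$ for $n_i$ fresh rounds instead.
   - Average these observations, clip to $[1,\mathrm e]^M$, and take logarithms to obtain $\hat v_k$.
   - Remove from $A$ every $k$ for which some $j\in A$ has $\hat v_j>\hat v_k+2\delta_i$.
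2. Commit to the arm chosen from $A$ by the rule of Lemma 3, with accuracy $\delta_H$.

**Arm selection:** Step 1 is standard, and Step 2 is where the margin is used. If some arm is certainly Pareto optimal, the rule takes it. Otherwise it looks for an arm at an inner corner of the dominated region. That arm incurs regret only when it is absent from the front, and its absence hides several parameters from $d_p$.

## 4 Regret Analysis

Let $\lambda_K=\lceil(1+\sqrt{24K+1})/6\rceil$. This is the least positive integer $\lambda$ whose pentagonal number $\lambda(3\lambda-1)/2$ is at least $K$. Define
$$\kappa=\begin{cases}\max\{\lfloor K/2\rfloor,\ \lfloor2(K-4)/3\rfloor\},&M=2,\ K\ge2,\\ K-3-\lambda_K,&M=3,\ K\ge346,\\ K-1,&M\ge4,\ K\ge73.\end{cases}\tag{2}$$

**Theorem 1 (Single Shift).** Let $(K,M)$ be as in (2), let $0<\alpha\le K-1$ and $\alpha\beta<d$, and let $C_\alpha,C_\beta,C_\gamma$ be sufficiently large in terms of $(K,M,d,\alpha,\beta)$. Put
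$$\bar\alpha=(\alpha-\kappa)_+,\qquad \epsilon_*=\min\Big\{t_p^{-\frac1{2+\bar\alpha+\gamma/\beta}},\ \tau^{-\frac1{2+\bar\alpha+d/\beta}}\Big\}.$$
Then, for all $t_p\ge0$ and $\tau\ge1$,
$$C^{-1}\,\tau\,\epsilon_*^{1+\bar\alpha}\ \le\ \inf_{\text{policies}}\ \sup_\Gamma\ \mathcal R(T)\ \le\ C\,\tau\,\epsilon_*^{1+\bar\alpha}\log(2T).$$
Algorithm 1 with $h^\beta=\epsilon_*$ attains the upper bound. The lower bound holds with standard Gaussian noise, even if $\mathcal X,P,Q$ and $t_p$ are known.

**Discussion.** In an ambiguous context, each maximal point of the front must be shared by two nearly equal arms. Such a pair alone displays one parameter to $d_p$. A further arm at an inner corner displays one coordinate of each of up to $M$ neighboring pairs. In the best arrangements, three arms therefore yield about $M$ parameters.

This explains the slope $2/3$ for $M=2$. For $M\ge4$ the count exceeds every nontrivial $\alpha$. The case $M=3$ is critical, and a boundary term of order $\sqrt K$ decides it.

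**Remark 1 (Dependence on problem parameters).** For $t_p=0$ and $\alpha\le\kappa$, the rate is $T^{1-\beta/(2\beta+d)}$, as it is with no margin assumption. Outside the cases in (2), our proofs locate the threshold up to an additive constant. For $M=3$ and $K\ge3$, the lower bound holds with $\max\{1,K-3-\lambda_K\}$ in place of $\kappa$, and the upper bound with $K-\lambda_K$. For $M\ge4$, the corresponding values are $\max\{1,K-7\}$ and $K-1$.

**Remark 2 (Comparison with SK).** At $t_p=\tau$ and confidence parameter $1/T$, the bound in Theorem 2 of SK is $o(1/T)$. By Theorem 1, even the minimax regret per round decays polynomially more slowly than $1/T$. So no policy satisfies that bound for (1), whether it is read cumulatively or per round.

### 4.1 The Hausdorff form of the margin

The appendix of SK computes with a different formula for the gap, which leads to the sup-norm Hausdorff distance $d_H$ between logarithmic fronts. A threshold appears under this reading too.

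**Theorem 2 (Hausdorff Margin).** Replace $d_p$ by $d_H$ in Assumption 2, and keep the regret (1). Then Theorem 1 holds for all $K,M\ge2$ and $0<\alpha\le M(K-1)$ with $\alpha\beta<d$, using the selection rule of Appendix E and
$$\kappa=\max\{M\lfloor K/2\rfloor,\ (K-2)(M-1)+1\}.$$

### 4.2 Multiple shifts

**Theorem 3 (Multiple Shifts).** Suppose the source period consists of $t_j$ rounds from each of several laws $P_j$. Theorems 1 and 2 remain true when Assumption 3 is imposed on the mixture $\tilde P=\sum_j(t_j/t_p)P_j$.

*Proof.* The upper bound uses only that each source count is a sum of independent Bernoulli variables, whose total mean is now $t_p\tilde P(\mathcal B^+)/K$. For the lower bound, take all $P_j$ equal. ∎

## 5 Conclusion

Variation of the Pareto front across contexts gives fast rates only beyond a threshold of order $K$. We identified that threshold and the regret exponent on both sides of it.

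Our policy is tuned with $t_p$, $T$ and the class parameters, and we do not know whether a self-tuning policy can match it above the threshold. Our hard instances use disconnected context sets that depend on the horizon, as the model permits. Other cones, and the exact $d_p$-threshold for small $K$ when $M\ge3$, remain open.

# Appendix

## A Preliminaries and definitions

Fix a finite set of pairwise incomparable points in $\mathbb R^M$, called *centers*. In Appendices A and C, no two centers share a value in any coordinate.

- A point $q\in[-\infty,\infty)^M$ is *exposed* if no center $c$ satisfies $c>q$.
- A *facet* is a pair $(c,m)$ consisting of a center and a direction $m\in[M]$.
- The point $q$ *touches* $(c,m)$ if $q^m=c^m$ and $q^l<c^l$ for all $l\ne m$. We then also say that $q$ touches $c$.
- A *corner* is an exposed point that touches a facet in every direction in which it is finite.
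- The *size* of a list of points is the number of distinct pairs $(m,q^m)$ with $q$ in the list and $q^m$ finite.

A point touches at most one facet per direction and at most one per center. The size of a list of corners is the number of facets it touches.

Every exposed point lies above a corner. To find one, lower each coordinate in turn as far as exposure allows. This preserves any facet already touched.

Every facet $(c,m)$ is touched by a corner. Indeed, slightly lowering the other coordinates of $c$ gives an exposed point that touches it.

## B Related Work

1. **Contextual bandits and covariate shift.** Suk and Kpotufe (2021) obtain, for scalar Lipschitz rewards and a transfer exponent, a rate of the same form as Theorem 1, with the classical margin exponent in place of $\bar\alpha$. Cai et al. (2024) treat pre-collected source data. Our testing argument follows the small-cell constructions of Audibert and Tsybakov (2007) and Kpotufe and Martinet (2018). What is new is the value of $\bar\alpha$ and the geometry that determines it.

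2. **Multi-objective learning.** Pareto regret is due to Drugan and Nowé (2013). Turğay et al. (2018) bound its contextual version through a zooming dimension. Auer et al. (2016) and Ararat and Tekin (2023) study Pareto set identification. None of these works considers Assumption 2. Step 1 of our policy combines Pareto elimination with binning as in Perchet and Rigollet (2013).

3. **Geometry of fronts.** The objects in Appendix A are those of generic orthogonal surfaces (Scarf, 1973; Felsner and Kappes, 2006). The lattice in Appendix D.2 is the Laplacian lattice of a complete graph, whose corner structure is known (Manjunath and Sturmfels, 2013). Within that lattice, the count in Lemma 1 corresponds to the growth bound of Macaulay (1927). Lemma 1 requires no lattice structure. The digit-interleaving maps in Appendix D.3 are a classical device.

## C Properties of Pareto fronts

### C.1 Proof of Proposition 1

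Let $\delta=\max_k\|v_k(x)-v_k(x')\|$. If $v_j(x')>v_k(x)+\delta$, then $v_j(x)>v_k(x)$, so $k$ is not a Pareto arm at $x$. By symmetry,
$$d_p(\mathcal P(x),\mathcal P(x'))\le\delta\le C_\beta\|x-x'\|^\beta.$$
Covering $\mathcal X$ by balls of radius $r$ and using Assumption 2 gives $1\le Cr^{\alpha\beta-d}$ for all small $r$. Hence $\alpha\beta\le d$.

Now fix $n<\alpha$. The points of an $n$-point front can be enclosed in $n$ rational boxes such that points of different boxes are incomparable. Two fronts enclosed in the same boxes have $d_p\le\epsilon$ if their corresponding first coordinates agree within $\epsilon$. So the contexts associated with these boxes have mass $O(\epsilon^{\alpha-n})$, which tends to zero. There are countably many choices of boxes, so $|\mathcal P(x)|\ge\alpha$ almost surely under $Q$. If $\alpha>K-1$, all arms are therefore almost surely Pareto optimal. ∎

### C.2 An isoperimetric inequality

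**Lemma 1.** Let $M=3$. Take $s$ centers and a list of $n$ exposed points that together touch $f$ facets. Put $\lambda=2s+n-f$. Then $s\le\binom\lambda2$, and at most $\lambda$ entries touch no facet in direction 1.

*Proof.* For each untouched facet, append an exposed point touching it. The list now has $s+\lambda$ entries. Choose an entry $\phi_m(c)$ touching each facet $(c,m)$. Each $\phi_m$ is injective. Call the $\lambda$ entries outside the range of $\phi_1$ *roots*. An entry touching no facet in direction 1 is a root, which proves the second claim.

Define partial maps on centers by
$$\mathsf Ac=\phi_2^{-1}(\phi_1(c)),\qquad \mathsf Bc=\phi_3^{-1}(\phi_1(c)).$$
Both are injective and strictly increase the first coordinate. Orbits below are forward orbits and include their starting point. Tracing backwards shows that each center lies on the $\mathsf A$-orbit of $a_p=\phi_2^{-1}(p)$ for some root $p$, and on the $\mathsf B$-orbit of $b_q=\phi_3^{-1}(q)$ for some root $q$. Give it the label $(p,q)$.

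Call a pair of centers $(a,b)$ *split* if $a^2<b^2$ and $a^3>b^3$. We use three facts.

- **(S1)** If $\phi_2(a)=\phi_3(b)$, then $(a,b)$ is split. This follows from the definition of touching.
- **(S2)** Let $(a,b)$ be split. Then $(\mathsf Aa,b)$ is split if $a^1<b^1$, and $(a,\mathsf Bb)$ is split if $b^1<a^1$, whenever these successors exist. In the first case, $w=\phi_1(a)$ has $w^1<b^1$ and $w^2<a^2<b^2$. Exposure forces $w^3\ge b^3$. Hence $(\mathsf Aa)^2=w^2<b^2$ and $(\mathsf Aa)^3>w^3\ge b^3$. The second case is symmetric.
- **(S3)** If $(a,b)$ is split, the $\mathsf A$-orbit of $a$ and the $\mathsf B$-orbit of $b$ are disjoint. Otherwise, repeated use of (S2) would reach a split pair $(c,c)$.

By (S1) and (S3), no label has the form $(p,p)$. Labels are also distinct. If $c$ and $c'$ shared a label, with $c$ having the smaller first coordinate, then $c'$ would lie on both orbits of the split pair $(\mathsf Ac,\mathsf Bc)$.

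It remains to exclude that $c$ has label $(p,q)$ while $c'$ has label $(q,p)$. Assume without loss of generality that $p^1\le q^1$. Both $c$ and $c'$ have first coordinate above $q^1$. Starting from $(a_p,b_p)$, apply (S2) until both first coordinates exceed $q^1$. This yields a split pair $(a,b)$ with $c$ on the $\mathsf A$-orbit of $a$, with $c'$ on the $\mathsf B$-orbit of $b$, and with
$$\phi_2(a)^1\le q^1,\qquad\phi_3(b)^1\le q^1.$$
Since $q$ is exposed and $a^1>q^1$, one of two cases holds.

- If $q^2\ge a^2$, then $b_q$ exceeds $\phi_2(a)$ in coordinates 1 and 2. So $b_q^3\le\phi_2(a)^3<a^3$, and $(a,b_q)$ is split. Both of its orbits contain $c$.
- If $q^3\ge a^3$, then $a_q$ exceeds $\phi_3(b)$ in coordinates 1 and 3. So $a_q^2\le\phi_3(b)^2<b^2$, and $(a_q,b)$ is split. Both of its orbits contain $c'$.

Either case contradicts (S3). Thus the centers inject into the two-element sets of roots. ∎

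### C.3 Describing a front with few parameters

**Lemma 2.** Let $M\in\{2,3\}$ and let $K,\kappa$ be as in (2). Take $s\ge1$ centers and a list of $r$ corners, with $2s+r\le K$. One can delete at most one entry and append exposed points so that every center lies above an entry and the size is at most $\kappa$.

*Proof for $M=2$.* Order the centers $c_1,\dots,c_s$ by increasing first coordinate. The corners are $q_i=(c_i^1,c_{i+1}^2)$ for $0\le i\le s$, where $c_0^1=c_{s+1}^2=-\infty$. Center $c_i$ is touched by $q_{i-1}$ and $q_i$.

Sort the listed indices, and let $n$ of their consecutive differences be odd. Append corners in steps of two from each listed index towards the next, and outwards from the two extreme indices. If $r=0$, use all even indices. Every center is now touched, and exactly $n$ centers have both facets touched. The size is $s+n$.

If no two odd differences are adjacent, then $r\ge2n$, so $s+n\le K/2$. Otherwise, first delete the entry between two adjacent odd differences, which lowers $n$ by two. Since $n\le s$ and $n\le r-1$,
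$$3(s+n)\le4s+2n\le2(K-1).$$
The resulting size is $s+n-2\le2(K-4)/3$.

*Proof for $M=3$.* Put $E(\lambda)=3\binom\lambda2$ and $D=K-\lambda_K=\kappa+3$. Since $E(\lambda)+\lambda$ is the pentagonal number, for integers $\lambda\ge0$ we have
$$n+\lambda\le K\ \text{ and }\ n\le E(\lambda)\quad\Longrightarrow\quad n\le D.\tag{3}$$
This is immediate if $\lambda\ge\lambda_K$. Otherwise $n\le E(\lambda_K-1)\le K-\lambda_K$.

**Step 1: complete the list.** Visit the centers in order of increasing first coordinate. If $c$ is not yet touched, call it an *owner* and append a corner $q_c$ touching $(c,1)$. Only $q_c$ touches $c$, because later additions have larger first coordinate.

Let there be $o$ owners and $s'$ other centers, and let $f$ facets of the latter be touched. The size is $N=f+o$. Apply Lemma 1 to the non-owners and the whole list, with
$$\lambda=2s'+r+o-f=2s+r-N\le K-N.$$
It gives $f\le3s'\le E(\lambda)$. It also gives $o\le\lambda$, because no appended corner touches a non-owner in direction 1. If $\lambda\le1$, then $N\le1$ and we are done. So assume $\lambda\ge2$.

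**Step 2: reduce the size to at most $D$.** If $N\le E(\lambda)$, then (3) applies and we change nothing. Suppose $N>E(\lambda)$. Then an owner $c$ exists.

Let $\tilde q$ be $q_c$ with its first coordinate lowered as far as exposure with respect to the centers other than $c$ allows. Either $\tilde q^1=-\infty$, or $\tilde q$ touches a facet $(b,1)$ with $b\ne c$. Call a facet *private* if exactly one entry touches it. We claim:

1. The facet $(b,1)$, if it exists, is already touched.
2. The corner $q_c$ touches a private facet $(a,m)$ of a non-owner, with $m\in\{2,3\}$.
3. Every non-owner has at least two touched facets.

If the first claim fails, then $b$ is a non-owner, and we replace $q_c$ by $\tilde q$. If the second fails, we delete $q_c$. If the third fails, we delete the offending center, losing one touched facet. In each case, Lemma 1 applies to the remaining non-owners with $\lambda-1$ in place of $\lambda$. It gives $f\le E(\lambda-1)+1$, and hence
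$$N\le E(\lambda-1)+1+\lambda\le E(\lambda),$$
a contradiction.

Now replace $q_c$ by $\tilde q$ with its $m$-th coordinate raised to $c^m$. This point is exposed and lies below $c$. The pairs $(1,c^1)$ and $(m,a^m)$ disappear, and only $(m,c^m)$ is new. By the third claim, every center still lies above an entry. The size is $N-1\le E(\lambda+1)$, so (3) with $\lambda+1$ gives $N-1\le D$.

**Step 3: save three more.** We may assume $N\ge D-2$, so that $\lambda\le\lambda_K+2$. For $K\ge346$ we have $K>19\lambda_K+41$. Indeed, $\lambda_K=16$ for $346\le K\le376$, and subsequent pentagonal numbers are more than 19 apart. Consequently $N>18\lambda+3$.

Consider the list at the end of Step 1. Call an original entry *good* if it touches three private facets, and each of the three centers concerned has all its facets touched. Let $n_0$ original entries have fewer than three private facets, and put $z=3s'-f$.

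Share each touched non-owner facet equally among the entries touching it. This gives $f\le3r+2o-n_0/2$, so
$$6\lambda=4z+2(3r+3o-f)\ge4z+2o+n_0.$$
At most $z$ non-owners have an untouched facet, and each has at most two private facets. Hence at most $n_0+2z\le6\lambda-2o$ original entries are not good. Since $r\ge N/3-o$, at least two are good.

Delete a good entry. If Step 2 used a facet $(b,1)$, choose one that does not touch it. This lowers the size by three. Each center touched by the deleted entry was touched by two other entries, and Step 2 changed at most one of them. So every center still lies above an entry, and the size is at most $D-3=\kappa$. ∎

### C.4 The selection rule

**Lemma 3.** There is a rule that selects an arm from a nonempty set $A\subseteq[K]$, given estimates $\hat v_k\in[0,1]^M$ and an accuracy $\delta>0$, with the following property. For each instance there is a deterministic set $\mathcal E_\delta$ with $Q(\mathcal E_\delta)\le C\delta^{\bar\alpha}$. If $A$ contains all Pareto arms at $x\notin\mathcal E_\delta$, and $\|\hat v_k-v_k(x)\|\le\delta$ for all $k\in A$, then the selected arm has zero gap at $x$.

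*Proof.* If $\bar\alpha=0$ or $\delta\ge1$, take $\mathcal E_\delta=\mathcal X$. This covers $M\ge4$. Otherwise, perturb the estimates within $[0,1]^M$ so that no two share a coordinate value and their errors are at most $2\delta$.

If some $k$ has no $j\ne k$ with $\hat v_j\ge\hat v_k-4\delta$, select it. It is Pareto optimal.

Otherwise, let each $k$ point to one such $j$. The pointers lead into disjoint cycles of length at least two. Choose one arm on each cycle, and take the maximal estimates among the chosen arms as centers. Following the pointers shows that:

- every $v_k(x)$ with $k\in A$ is at most $c+(4K+2)\delta$ for some center $c$;
- every arm on the cycle of a center $c$ has $\|v_k(x)-c\|\le(4K+2)\delta$.

Call the arms of $A$ outside the cycles of the centers *free*. With $s$ centers, there are at most $K-2s$ free arms. If $\hat v_k+4\delta$ is not exposed, then $k$ is not a Pareto arm. For every other free arm, list a corner below $\hat v_k+4\delta$.

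Apply Lemma 2, and select the arm whose entry was deleted. If none was deleted, select any arm of $A$. Let $G$ be the resulting set of exposed points.

Suppose the selected arm has positive gap. It is then absent from the front, and so:

- every $u\in\mathcal P(x)$ satisfies $u\ge q-7K\delta$ for some $q\in G$;
- no $u\in\mathcal P(x)$ satisfies $u>q+7K\delta$ for any $q\in G$.

Round the finite coordinates of $G$ down to multiples of $\delta$. Both statements remain true with $8K\delta$. The finite coordinates lie in $[0,1]$ and $G$ has size at most $\kappa$. So there are at most $C\delta^{-\kappa}$ possible rounded sets.

Two fronts satisfying both statements for the same rounded set have $d_p\le16K\delta$. Indeed, $u'>u+16K\delta$ would imply $u'>q+8K\delta$ for some $q$ in that set. For each rounded set that fits some front of the instance, choose one such front. Let $\mathcal E_\delta$ consist of the contexts whose fronts are within $16K\delta$ of a chosen front. Assumption 2 gives $Q(\mathcal E_\delta)\le C\delta^{\alpha-\kappa}$. ∎

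## D Proof of Theorem 1

### D.1 Upper bound

Call a phase-$i$ estimate *bad* if its average noise has norm above $2^{-i}$. Whether a round enters a given source or target average is decided before its noise is drawn. By the Azuma–Hoeffding inequality, a given bin ever computes a bad estimate with probability at most
$$4KM(H+1)\mathrm e^{-\Lambda/2}=h^{\beta(1+\alpha)}.$$
Gaps are at most one, and $X_t$ is independent of earlier data. So bad estimates cost at most $\tau h^{\beta(1+\alpha)}$ in expectation.

Now suppose a bin has no bad estimate so far. Its phase-$i$ estimates satisfy $\|\hat v_k-v_k(x)\|\le\delta_i$ throughout the bin. A removed arm is therefore strictly dominated at every such $x$, so all Pareto arms survive. Every survivor of phase $i$ has gap at most $4\delta_i$, since otherwise a Pareto arm would have removed it. By Lemma 3, the committed rounds cost at most
$$4\delta_H\,\tau\,Q(\mathcal E_{\delta_H})\le C\tau h^{\beta(1+\bar\alpha)}.$$

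Each round in phase $i$ costs at most $C2^{-i}$, and there are at most $Kn_i(2/h)^d$ such rounds. For a second bound on their number, let $S$ count the source observations of one arm in $\mathcal B^+$. As $S$ is a sum of independent Bernoulli variables,
$$\Pr(S<n_i)\le n_i\,\mathbb E\frac1{1+S}\le n_i\int_0^1\mathrm e^{-(1-u)\mathbb ES}\,du\le\frac{Kn_i}{t_pP(\mathcal B^+)}.$$
Also $\sum_{\mathcal B}Q(\mathcal B)/P(\mathcal B^+)\le\rho_h(P,Q)$. So phase $i$ uses at most $\tau K^2n_i\rho_h(P,Q)/t_p$ rounds in expectation. Summing over phases gives
$$\mathcal R(T)\le C\tau h^{\beta(1+\bar\alpha)}+C\log(2/h)\,h^{-\beta}\min\Big\{h^{-d},\ \frac{\tau\rho_h(P,Q)}{t_p}\Big\}.$$
Assumption 3 and $h^\beta=\epsilon_*$ give the upper bound.

### D.2 A family of ambiguous fronts

**Lemma 4.** There are $L\ge1$ and $\eta>0$, depending only on $K$ and $M$, and configurations of log-means
$$V(\xi,y,j,\epsilon)\in([0,1/4]^M)^K,\qquad \xi\in[0,1]^\kappa,\quad y\in[0,1]^{K-1},\quad 0\le j\le K,\quad 0<\epsilon\le\eta,$$
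with the following properties. Write $V'=V(\xi',y',j',\epsilon)$, and let $d_p$ denote the distance between the fronts of $V$ and $V'$.

- **(a)** $\|V-V'\|\le L(\|\xi-\xi'\|+\epsilon)$. If $(\xi,j)=(\xi',j')$, then $\|V-V'\|\le L\epsilon\|y-y'\|$.
- **(b)** All arms other than $j$ are Pareto optimal. If $j\ge1$, arm $j$ has gap at least $\epsilon/L$.
- **(c)** $d_p\ge\|\xi-\xi'\|/L-L\epsilon$.
- **(d)** If $\xi=\xi'$, then $d_p\ge\epsilon/L$ for $j\ne j'$, and $d_p\ge\epsilon\|y-y'\|/L$ for $j=j'$.

*Proof.* It suffices to construct a bounded family, since translation and positive scaling then place it in $[0,1/4]^M$.

**Step 1: a lattice.** Let $n=\min\{M,4\}$. Define $g_1,\dots,g_n\in\mathbb Z^n$ by $g_m^i=(m-i)\bmod n$. For $z\in\mathbb Z^{n-1}$, define a *tail* and a center by
$$p_z=-\sum_{m<n}z^m(g_m-g_n),\qquad c_z=p_z+g_n.$$
The vectors $g_m-g_n$ with $m<n$ are independent, because $g_m-g_{m-1}=\mathbf 1-ne_m$, where $g_0=g_n$.

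The coordinates of $c_z-p_{z'}$ are distinct modulo $n$ and sum to $\binom n2$. If they are nonnegative, the vector must therefore be some $g_m$. It follows that $c_z\ge p_{z'}$ exactly when $z'\in z+\{0,e_1,\dots,e_{n-1}\}$. The two points then agree in exactly one coordinate, and we call the pair a *contact*.

Each center has one contact in each direction, and each tail has at most one. All other pairs of points are incomparable, since all centers have coordinate sum $\binom n2$ and all tails have sum zero. If $M>4$, pad the centers with ones and the tails with zeros.

**Step 2: a finite piece.** Order $\mathbb Z_{\ge0}^{n-1}$ by layers of equal coordinate sum. Within a layer, let each point after the first differ from an earlier one by some $e_i-e_l$. Keep the first $s$ centers and the $r$ tails in contact with them.

After layer zero, the first center of a layer adds at most $n-1$ tails, and every other center adds at most $n-2$. When layer $l$ is complete, $s=\binom{l+n-1}{n-1}$ and $r=\binom{l+n}{n-1}$. Hence:

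- For $n=2$, $r=s+1$.
- For $n=3$, $r\le s+\lambda$ whenever $s\le\binom\lambda2$.
- For $n=4$, $r-2s=(l+3)(l+2)(2-l)/6$ at a complete layer, and it rises by at most one within the next layer. So $r\le2s+3$ always, and $r\le2s-4$ for $s\ge20$.

In each of the $n$ directions, the tail in contact with a highest center in that direction has no other contact. We may thus delete any number $i<n$ of these tails and lose only $i$ contacts. Writing the desired number of contacts as $N=ns-i$, we obtain a piece with $2s+r\le K$ and
$$N=\lfloor2(K-1)/3\rfloor\ \ (n=2),\qquad N=K-\lambda_K\ \ (n=3),\qquad N=K+4\ \ (n=4,\ K\ge73).$$
For $n=4$ and any $K\ge4$ we can reach $N=K-3$, as used in Remark 1. In the cases of (2) we have $N-n\ge\kappa$, except possibly when $M=2$ and $\kappa=\lfloor K/2\rfloor$. That case is handled at the end of the proof.

**Step 3: moving the contacts.** Number the contacts $1,\dots,N$ so that those of each tail are consecutive. Let $W$ be the space of sequences $(w_1,\dots,w_N)$ with $\sum_i i^lw_i=0$ for $0\le l<n$. Its dimension is at least $\kappa$. We claim:

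> For all $w\in W\setminus\{0\}$ and all tails $p,p'$, either $w_i\ge\|w\|/C$ for some contact $i$ not belonging to $p'$, or $w_i\le-\|w\|/C$ for some contact $i$ not belonging to $p$.

By compactness, it suffices to find an entry of the required sign. Suppose all positive entries belong to $p'$ and all negative entries belong to $p$. If $p=p'$, then $w$ has at most $n$ nonzero entries, and the Vandermonde determinant forces $w=0$. If $p\ne p'$, the positive and negative parts have equal mass and equal first moment but lie in disjoint intervals. Again $w=0$. This proves the claim.

Choose a linear injection $J:\mathbb R^\kappa\to W$ with $\|J\xi\|\le1/8$ on the unit cube. For each contact $i$, add $(J\xi)_i$ to the shared coordinate of its center and its tail. All contacts and incomparabilities persist, and the strict inequalities involved have slack at least $3/4$.

**Step 4: placing the arms.** Assign one arm to each tail and at least two to each center, using all $K$ arms. Give the coordinates of $y$ to the first $K-1$ arms other than $j$, and give zero to the remaining arm. Write $y_k$ for the value given to arm $k$. Displace arm $k$ from its base point by
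$$\epsilon\Big(u_k+\frac{y_k}{2K}+3j-5\cdot1\{k=j\}\Big),\qquad u_k=\begin{cases}\frac kK(e_1-e_2)&\text{at a center},\\ (2,\dots,2)&\text{at a tail}.\end{cases}$$
Property (a) is immediate.

For (b), first omit the term with coefficient $-5$. Arms at the same center are ordered oppositely in coordinates 1 and 2. At a contact, the tail's arm is higher in the shared coordinate and, for small $\eta$, lower in the others. So all arms are incomparable. Restoring the omitted term puts arm $j$ at least $\epsilon$ below another arm in every coordinate. That arm is at the same center, or at a center in contact with the tail of $j$. This proves (b).

For (d), both fronts contain an arm at every center. If $j\ne j'$, the term $3j$ separates these arms by at least $\epsilon$ in every coordinate, in the same direction. If $j=j'$, compare each arm with itself.

For (c), apply the claim to $w=J(\xi-\xi')$. Take $p$ and $p'$ to be the tails missing from the fronts of $V$ and $V'$ respectively, choosing arbitrarily where none is missing. In the first case of the claim, the center of contact $i$ in $V$ exceeds its tail in $V'$ by at least $\|w\|/C-C\epsilon$ in every coordinate. Both are represented on their fronts. The second case is symmetric.

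Finally, suppose $\kappa=\lfloor K/2\rfloor$. Use no tails and the centers $(i,-i,0,\dots,0)+\xi^i/8$ for $i\le\kappa$. Step 4 applies unchanged, and (c) follows by comparing each center with itself. ∎

### D.3 Lower bound

Let $h=2^{-\ell}$ be the largest dyadic number with $h^\beta\le\epsilon_*$. Put
$$\epsilon=c_0h^\beta,\qquad\theta=\min\{\alpha,\kappa\}=\alpha-\bar\alpha,\qquad w=h^{\bar\alpha\beta}/2,\qquad\nu=\frac d{\alpha\beta}>1.$$
The constant $c_0\le\min\{\eta,1/(2L^2)\}$ depends only on $K$ and $M$ and is fixed below.

**Digit maps.** For an integer $n$ and a real $0<b\le n$, define $\Phi_{b,n}:\{0,1\}^{\mathbb N}\to[0,1]^n$ as follows. At binary place $i$, write the next $\lfloor bi\rfloor-\lfloor b(i-1)\rfloor$ input bits into the first coordinates, and zeros into the rest.

Inputs sharing their first $i$ bits have images within $C2^{-i/b}$. A ball of radius $2^{-i}$ is compatible with boundedly many truncations to $i$ places. So, under uniform input bits, every ball of radius $r$ has probability at most $Cr^b$.

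**Contexts.** Group the bits into blocks in $\{0,1\}^d$. For an infinite string $\zeta$ and a string $\omega$ of $\ell$ blocks, put
$$\iota(\zeta)=\sum_{i\ge1}2^{-\nu i}\zeta_i,\qquad z_\omega=\frac18\sum_{i\le\ell}(2^{-i}+2^{-\nu i})\omega_i.$$
Let $c_\nu=1-(2^\nu-1)^{-1}>0$. Strings first differing at block $i$ have images at least $c_\nu2^{-\nu i}$ apart under $\iota$, and at least $(h+c_\nu2^{-\nu i})/8$ apart under $z$.

Let $\xi_\omega$ be $\Phi_{\theta,\kappa}(\omega)$ truncated to $\lfloor\beta\ell\rfloor$ places. This uses at most $d\ell$ bits, so it is well defined. Distinct values of $\xi_\omega$ are at least $h^\beta$ apart. Let $y(\zeta)=\Phi_{\alpha,K-1}(\zeta)$.

An instance is indexed by labels $j_\omega\in[K]$. Its context set and log-means are as follows.

| Part of $\mathcal X$ | Context | Log-means |
|---|---|---|
| Cell $S_\omega$ | $z_\omega+h\,\iota(\zeta)/64$ | $V(\xi_\omega,y(\zeta),j_\omega,\epsilon)$ |
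| Decoy $x_\omega$ | $z_\omega+h/32$ | $V(\xi_\omega,0,0,\epsilon)$ |
| Easy part $S_*$ | $(1+\iota(\zeta))/2$ | $V(0,y(\zeta),0,\eta)+1/2$ |

Let $Q_0$, $U$ and $Q_*$ be the laws on these three parts induced by uniform bits. Set
$$Q=wQ_0+(1-w)Q_*,\qquad P=\tfrac13U+\tfrac13h^{\gamma-d}Q+\tfrac13(2-h^{\gamma-d})Q_*.$$
None of $\mathcal X$, $P$ and $Q$ depends on the labels.

**Assumption 1.** Within one cell, strings first differing at block $i$ give log-means within
$$C\epsilon2^{-di/\alpha}\le C(h2^{-\nu i})^\beta.$$
The same argument applies to $S_*$ with $h$ replaced by one.

A decoy is at least $h/64$ from its own cell, and their log-means differ by at most $L\epsilon$. If $\omega$ and $\omega'$ first differ at block $i$, their cells and decoys are at least $(h+c_\nu2^{-\nu i})/16$ apart. Their log-means differ by at most
$$C(2^{-di/\theta}+\epsilon)\le C(2^{-\nu i\beta}+h^\beta).$$
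Finally, $S_*$ is at distance at least $1/5$ from the rest. Exponentiation preserves these bounds up to a constant.

**Assumption 2.** It suffices to bound the mass of $d_p$-balls of radius $r<1/4$. Fronts in $S_*$ are at distance at least $1/4$ from all others. If $x'\in S_*$, property (d) therefore gives mass at most $Cr^\alpha$.

Now let $x'$ lie in a cell or be a decoy, with parameters $(\xi',y',j')$. By (c) and the choice of $c_0$, any cell with $\xi_\omega\ne\xi'$ has
$$d_p\ge\|\xi_\omega-\xi'\|/(2L)\ge\epsilon/L.$$
If $r\ge\epsilon/L$, the ball consequently has mass at most
$$Cw(r+h^\beta)^\theta\le Cr^{\bar\alpha+\theta}=Cr^\alpha.$$
If $r<\epsilon/L$, membership requires $\xi_\omega=\xi'$. By (d), it also requires $j_\omega=j'$ and $\|y-y'\|\le Lr/\epsilon$. The mass is then at most
$$Cwh^{\beta\theta}(r/\epsilon)^\alpha\le Cr^\alpha.$$

**Assumption 3.** Partitioning the cube shows that every probability measure $\sigma$ on it satisfies $\rho_r(\sigma,\sigma)\le(2/r)^d$ for $r\le1$. Since $P\ge Q_*/3$, the easy part contributes at most $3(2/r)^d$ to $\rho_r(P,Q)$.

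For $r\le h$, the cells contribute at most $3h^{d-\gamma}(2/r)^d\le3\cdot2^dr^{-\gamma}$. For $r>h$ and $x\in S_\omega$, we have $B(x,r)\supseteq B(x_\omega,r/2)$. The cells then contribute at most $3\rho_{r/2}(U,U)\le3(4/r)^d$. Thus all these instances lie in $\Gamma$.

**Testing.** Draw the labels independently and uniformly. Fix $\omega$, the other labels, and a round $t>t_p$. The expected total number of visits to $S_\omega$ is at most
$$h^{\bar\alpha\beta}(t_ph^\gamma+\tau h^d)\le2h^{-2\beta}.$$
Changing $j_\omega$ changes the means only on $S_\omega$, and by at most $\mathrm eL\epsilon$ per coordinate. With standard Gaussian noise, the chain rule bounds the Kullback–Leibler divergence between the resulting histories by $M\mathrm e^2L^2c_0^2$. Choose $c_0$ so that Pinsker's inequality makes their total variation distance at most $1/(2K)$.

Write $\Pr_j$ for the law when $j_\omega=j$. Since $X_t$ is independent of the past,
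$$\sum_{j=1}^K\Pr\nolimits_j(k_t=j\mid X_t\in S_\omega)\ \ge\ \sum_{j=1}^K\Pr\nolimits_1(k_t=j\mid X_t\in S_\omega)-\frac12\ =\ \frac12.$$
By (b), choosing arm $j_\omega$ costs at least $\epsilon/L$. Summing over cells and rounds, the average regret is at least
$$\frac{\tau w\epsilon}{2KL}\ \ge\ C^{-1}\tau\epsilon_*^{1+\bar\alpha}.$$
The argument applies to any arm chosen from the past and $X_t$, whether or not it is played. It therefore also covers estimated Pareto sets. ∎

## E Proof of Theorem 2

Only Lemmas 3 and 4 need to change.

**Upper bound.** In the proof of Lemma 3, replace the use of Lemma 2 by selecting any free arm, or any arm of $A$ if none is free. Suppose the selected arm has positive gap.

A free Pareto arm lies below $c+C\delta$ for some center $c$, and it is not strictly dominated by the arm representing $c$. So one of its coordinates is within $C\delta$ of that coordinate of $c$. Up to boundedly many discrete choices, the front is therefore determined to Hausdorff accuracy $C\delta$ by $M$ numbers per center and $M-1$ numbers per unselected free arm.

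With no free arm, there are at most $M\lfloor K/2\rfloor$ such numbers. Otherwise there are at most
$$sM+(K-2s-1)(M-1)\le(K-2)(M-1)+1.$$
Rounding them to multiples of $\delta$ gives $Q(\mathcal E_\delta)\le C\delta^{\alpha-\kappa}$ as before. Appendix D.1 now applies.

**Lower bound.** In Step 4 of Lemma 4, let each $y_k$ range over $[0,1]^M$, so that $y$ has $M(K-1)$ coordinates. The proofs of (a) and (b) are unchanged.

Property (d) for $j\ne j'$ follows from $d_H\ge d_p$. This inequality holds because a point of $F'$ exceeding $u\in F$ by more than $d_H(F,F')$ would have a neighbor in $F$ that dominates $u$. For $j=j'$, changing $y$ moves each arm by at most $\epsilon/(2K)$, while distinct arms in the two configurations stay at least that far apart. Hence $d_H=\epsilon\|y-y'\|/(2K)$ before rescaling.

For (c), we use one of two base configurations, with all displacements at most $1/8$.

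- Take the $\lfloor K/2\rfloor$ centers from the end of Lemma 4 and move each freely in $\mathbb R^M$. This gives $M\lfloor K/2\rfloor$ parameters, and (c) follows by comparing each center with itself.
- For $K,M\ge3$, take one center $(0,K,\dots,K)$ and the tails $(0,i,-i,0,\dots,0)$ for $1\le i\le K-2$. Move all first coordinates together. In the other coordinates, move the center freely and let the displacements of the tails sum to zero. This gives $(K-2)(M-1)+1$ parameters. Fronts containing different sets of tails are a constant distance apart. Otherwise, the displacements of the base points present determine all parameters linearly, which gives (c).

When $K=2$ or $M=2$, the first count is already the maximum. Appendix D.3 now applies with $d_H$ in place of $d_p$ and $y(\zeta)=\Phi_{\alpha,M(K-1)}(\zeta)$. ∎
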